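# Hiding the Execution Order: Near-Optimal Worst-Case Communication Time for Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents on a connected undirected network who each choose one action to maximize a monotone submodular objective. A well-ordered greedy algorithm secures half of the optimum in $O(n)$ communication steps, and repeated sweeps secure $1-1/e-\varepsilon$ in $O(n/\varepsilon)$ steps. We show that $\tilde O(n/\sqrt\varepsilon)$ steps suffice, however large the action sets are. For weighted coverage, and more generally for doubly submodular objectives, $O(n/\sqrt\varepsilon)$ steps suffice with no logarithmic factors. The agents nominate actions greedily against a random execution order that they are never shown. Conversely, for $1/n\le\varepsilon\le 1/50$, every protocol needs $\Omega(n/\sqrt\varepsilon)$ steps on a line, even for coverage. In our model local computation is free, an agent can evaluate only the actions it owns or has received, and the number of actions it discloses may not grow with its action set.

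## I. Introduction

Sensor placement, task allocation and multi-robot coverage all ask a team of agents to choose actions whose joint value has diminishing returns. The sequential greedy algorithm guarantees $1/2$ of the optimum in these problems [2]. Continuous greedy raises the guarantee to $1-1/e$ [3]. Both methods assume that earlier decisions are available to later decision makers, and the greedy guarantee degrades when they are not [4], [5].

On a network, missing decisions can be relayed at a cost in time. Konda, Grimsman and Marden [1] measured this cost for the greedy algorithm. Over connected undirected networks, its worst-case time is $2n-4$ under the best ordering and $\lfloor n^2/2\rfloor-1$ under the worst. They observed that distributed methods approaching $1-1/e$ are much slower, suggested a tradeoff between time and performance, and left its analysis open. This leads to two questions.

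1. How much communication time does *any* protocol need to come within $\varepsilon$ of $1-1/e$?
2. How should the agents be ordered to achieve that time?

We answer the first question, in the worst case over networks, for protocols that disclose a bounded number of actions. For $1/n\le\varepsilon\le1/50$, the time is $\Theta(n/\sqrt\varepsilon)$ for coverage objectives. It is the same up to a factor $O(\log^{3.5}n)$ for all monotone submodular objectives. The best previous worst-case bound that we know is $O(n/\varepsilon)$, obtained by sweeping the network $O(1/\varepsilon)$ times [6], [7]. For general objectives, our bound is the better one once $1/\varepsilon$ exceeds a fixed power of $\log n$.

Our answer to the second question is to randomize the order and hide it. Each agent nominates one action at every time step, and that nominee must serve every ordering that could pass through the agent at that step. The leading error of the greedy sweeps then cancels. The main difficulty is that the effect of an action depends on the actions before it, so the objective may detect the order even though the agents cannot. We show that any such detection is paid for by slack elsewhere in the greedy analysis.

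Several ingredients have precedents. Filling a table of actions greedily against a random selection from it is the idea of TabularGreedy [8]. Symmetrizing or randomizing an order to cancel a first-order error is familiar from operator splitting [9], [10]. One lemma uses the Lovász extension [11] together with Laplace noise on dyadic intervals, a device from differential privacy [12]. The lower bound embeds Nesterov's chain [13], as used in distributed convex optimization [14], [15], in a coverage function whose optimal sets are hidden among decoys, as in [16].

Section II gives the model. Section III states the results and the algorithm, Section IV compares them with other methods, and Section V concludes. The longer proofs are in the Appendix.

## II. Model

Each agent $i$ has a finite action set $\mathcal A_i$, which includes a worthless opt-out action. The action sets are disjoint, and $f$ is a set function on their union. A profile $a$ has value $\mathrm W(a)=f(\{a_1,\dots,a_n\})$, and $a^{\rm opt}$ denotes an optimal profile. For any set function $g$, write $g(X\mid Y)=g(X\cup Y)-g(Y)$.

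We consider three nested classes of objectives.

- $\mathcal F_{\rm sub}$ consists of the monotone submodular functions with $f(\emptyset)=0$.
- $\mathcal F_{\rm dbl}$ consists of those $f\in\mathcal F_{\rm sub}$ for which $Y\mapsto f(a\mid Y)$ is supermodular for every $a$. These are called doubly, or second-order, submodular [17].
- $\mathcal F_{\rm cov}\subseteq\mathcal F_{\rm dbl}$ consists of the weighted coverage functions.

The agents are the vertices of a known, connected, undirected graph $\mathcal G$. Time is synchronous and starts at $0$. A message crosses one link per step, and all links may be used at once.

An agent *holds* its own actions and those it has received. It can evaluate $f$ on any set of actions that it holds, and on no other set. A message may contain held actions together with arbitrary other data. Shared randomness is allowed. As in [1], local computation takes no time. At time $T$, each agent plays one of its own actions.

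An agent *discloses* one of its own actions when it first sends or plays it. A protocol must have a finite bound $M$ on the number of actions that each agent discloses. This bound may depend arbitrarily on $\mathcal G$ and $\varepsilon$, but not on $f$ or the action sets. Without some such restriction, the agents could exchange their entire action sets and solve the problem exactly.

Let $T_\varepsilon(\mathcal G,\mathcal F)$ be the least $T$ for which some protocol guarantees
$$\mathbb E\,\mathrm W(a)\ge(1-1/e-\varepsilon)\,\mathrm W(a^{\rm opt})$$
for all action sets and all $f\in\mathcal F$. All constants in $O(\cdot)$ are absolute.

## III. Main Results on Communication Time

### A. Motivating Example

Place agents $1,\dots,n$ on a line, and give each a region of unit area. Agent $i$ can cover its own region. Alternatively, it can cover an independent $1/(n-i+1)$ fraction of each of the regions $i,\dots,n$. When the greedy algorithm runs from left to right, the two options tie at every turn. If all agents take the second, they cover area $(n+1)/2$ instead of $n$. Each choice devalues the options of the agents who have yet to move.

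The same effect limits the usual analysis of repeated sweeps. Suppose there are $k$ sweeps and each chosen action receives weight $1/k$. A sweep is only guaranteed to gain $1/k$ of the optimality gap measured at its *end*. The resulting guarantee is
$$1-(1+1/k)^{-k}=1-1/e-\Theta(1/k).$$

Now suppose each action were equally likely to harm earlier and later agents. We would expect the relevant gap to be the average of the gaps at the start and end of the sweep. This is the trapezoid rule, whose error is $O(1/k^2)$. Our algorithm realizes this intuition.

### B. Communication Time Characterizations

**Theorem 1.** *Let $\mathcal G$ be a connected undirected graph with $n\ge2$ agents, and let $0<\varepsilon<1/2$. Then*
$$T_\varepsilon(\mathcal G,\mathcal F_{\rm sub})=O\!\left(n\log^3 n\,\sqrt{\frac{\log(n/\varepsilon)}{\varepsilon}}\right),\qquad T_\varepsilon(\mathcal G,\mathcal F_{\rm dbl})=O\!\left(\frac n{\sqrt\varepsilon}\right).$$
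*The protocols are deterministic. In each step, an agent discloses at most one action and a link carries $O(n)$ actions.*

**Theorem 2.** *If $\mathcal G$ has diameter $D$ and $1/(D+1)\le\varepsilon\le1/50$, then*
$$T_\varepsilon(\mathcal G,\mathcal F_{\rm cov})\ge \frac{D}{42\sqrt\varepsilon}.$$

Theorem 1 is derived in the next subsection, and Theorem 2 is proved in Appendix D. Since a line has diameter $n-1$, they give the worst-case tradeoff.

**Corollary 1.** *Let $1/n\le\varepsilon\le1/50$. The maximum of $T_\varepsilon(\mathcal G,\mathcal F)$ over connected undirected $n$-agent graphs is $\Theta(n/\sqrt\varepsilon)$ for $\mathcal F_{\rm cov}$ and $\mathcal F_{\rm dbl}$. For $\mathcal F_{\rm sub}$, it lies between $\Omega(n/\sqrt\varepsilon)$ and $O(n\log^{3.5}n/\sqrt\varepsilon)$.*

### C. A Distributed Algorithm that Hides the Order

*Reduction to a line.* A depth-first walk of $\mathcal G$ has at most $2n-1$ positions and crosses each link at most twice. Repeat its last vertex until the number of positions is a power of two, which is less than $4n$. Put each agent at its first position. Each other position holds a dummy agent who can only opt out, simulated by the vertex at that position.

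A protocol for this line runs on $\mathcal G$ in the same time. We therefore assume that the network is a line with agents $0,\dots,n-1$, where $n=2^h$.

*Slots.* A *slot* is a pair $z=(i,t)$ of an agent and a time. Write $(j,s)\prec(i,t)$ if $t-s\ge\max\{1,|i-j|\}$. An action nominated at the first slot can then reach agent $i$ by time $t$. A *context* of $z$ is any set of slots that all precede $z$ in this partial order.

*Timetables.* A *timetable* is a map $\pi$ from agents to $\{0,\dots,P-n\}$ with $|\pi(i)-\pi(j)|\ge|i-j|$. We use two distributions.

- **Straight.** Let $P=2n$. With equal probability, $\pi(i)=i$ for all $i$ or $\pi(i)=n-1-i$ for all $i$.
- **Dyadic.** Let $P=2hn$. The *blocks of level $\ell$* are the aligned intervals of $2^\ell$ agents. In each block of level $\ell\ge1$, an independent fair coin calls one half *early* and the other *late*. With $\tau_\ell=\ell2^\ell$, let $\pi(i)$ be the sum of $\tau_\ell$ over the levels at which $i$ is late.

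The dyadic map is a timetable. Indeed, $\sum_{\ell\le h}\tau_\ell=2hn-2n+2\le P-n$. If the smallest block containing $i\ne j$ has level $\ell$, then
$$|\pi(i)-\pi(j)|\ge\tau_\ell-\sum_{m<\ell}\tau_m=2^{\ell+1}-2\ge|i-j|.$$

*The schedule.* Fix an integer $k\ge1$ and put $w=1/k$. Independently draw timetables $\pi_1,\dots,\pi_k$, fair bits $b_0,\dots,b_k$, and uniform $U_1,\dots,U_k\in\{0,\dots,P-1\}$. Sweep $r$ starts at
$$S_r=\big(4(r-1)+2b_{r-1}+b_r\big)P+U_r$$
and consists of the slots $(i,S_r+\pi_r(i))$. All these times are below $T_0=(4k+1)P$. The schedule has three properties.

- **(S1)** We always have $S_{r+1}-S_r>P$. Hence the slots of all $k$ sweeps form a chain under $\prec$.
- **(S2)** The start $S_r$ is uniform on $I_r=\{4(r-1)P,\dots,4rP-1\}$.
- **(S3)** Conditioning on $S_r$ fixes only $b_{r-1},b_r,U_r$. It does not change the law of sweeps $1,\dots,r-2$.

*Keep* each scheduled slot independently with probability $w$. Let $Y_r$ be the set of kept slots in the first $r$ sweeps.

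Let $V$ consist of all slots with $0\le t<T_0$, together with symbols $O=\{o_0,\dots,o_{n-1}\}$. Call a function $F$ on $2^V$ *responsive* if
$$F(z\mid C)\ge F(o_i\mid C)\quad\text{for every slot }z=(i,t)\text{ and every context }C\text{ of }z.$$

**Proposition 1.** *There is an absolute constant $c$ such that every responsive $F$ satisfies $\mathbb E F(Y_k)\ge\rho F(O)$ in each of the following cases.*

1. *$F\in\mathcal F_{\rm dbl}$, the timetables are straight, and $\rho=1-1/e-c/k^2$.*
2. *$F\in\mathcal F_{\rm sub}$, the timetables are dyadic, and $\rho=1-1/e-c\,h^4\log(2k)/k^2$.*

The proof occupies Appendices A–C.

A real action is rarely a best response in all contexts at once. By duality, it is enough to respond to one fixed mixture of contexts.

**Lemma 1.** *In either case of Proposition 1, there are weights $\mu_{z,C}\ge0$, indexed by slots and their contexts and depending only on $n$ and $k$, such that every $F$ in the class satisfies*
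$$\mathbb EF(Y_k)-\rho F(O)\ge\sum_{z=(i,t)}\sum_C\mu_{z,C}\big[F(z\mid C)-F(o_i\mid C)\big].\tag{1}$$
*The weights sum to at most $n$.*

*Proof.* Suppose every bracket in (1) is at least $-\eta$, where $\eta\ge0$. Then $X\mapsto F(X)+\eta|X\setminus O|$ is responsive and lies in the same class. Since $\mathbb E|Y_k|=n$, Proposition 1 gives
$$\mathbb EF(Y_k)-\rho F(O)+n\eta\ge0.$$
Each class is a polyhedral cone of functions on $2^V$. By Farkas' lemma, there are $\mu_{z,C}\ge0$ such that
$$\mathbb EF(Y_k)-\rho F(O)+n\eta\ge\sum_{z,C}\mu_{z,C}\big[F(z\mid C)-F(o_i\mid C)+\eta\big]$$
for every $F$ in the cone and every $\eta\ge0$. Taking $\eta=0$ gives (1). Taking $F=0$ bounds the sum of the weights. ∎

**Algorithm 1 (Hidden-Order Greedy), as run by agent $i$.**

1. At each time $t<T_0$, with $z=(i,t)$, nominate
$$a_z\in\arg\max_{a\in\mathcal A_i}\ \sum_C\mu_{z,C}\,f\big(a\mid\{a_y:y\in C\}\big).$$
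2. Send each nominee in both directions along the line, and forward those received.
3. At time $T_0+n$, find the best profile made of nominees, breaking ties by a common rule. Play the own component of that profile.

*Proof of Theorem 1.* Step 1 uses only actions that agent $i$ holds. Put $a_{o_i}=a_i^{\rm opt}$ and $F(X)=f(\{a_y:y\in X\})$. Both classes are closed under deleting and duplicating elements, so $F$ lies in the class of $f$. By Step 1, each inner sum in (1) is nonnegative. Hence $\mathbb EF(Y_k)\ge\rho\,\mathrm W(a^{\rm opt})$.

Fix the schedule. One agent at a time, replace that agent's kept slots by a single uniform choice among its $k$ scheduled slots. Given the set $Z$ of the other agents' slots, submodularity bounds the expected contribution before the replacement by $w\sum_zF(z\mid Z)$. This is exactly the expected contribution afterwards. Thus some profile of nominees has value at least $\mathbb EF(Y_k)$, and Step 3 finds one.

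The time is $(4k+1)P+n$. For $\mathcal F_{\rm dbl}$, take $k=O(1/\sqrt\varepsilon)$ with $P=2n$. For $\mathcal F_{\rm sub}$, take $k=O\big(h^2\sqrt{\log(n/\varepsilon)/\varepsilon}\big)$ with $P=2hn$. In each step, a link of the line carries at most one nominee from each agent. ∎

*Remark.* The weights solve an exponentially large linear program, which does not depend on the objective. Once they are known, a randomized version needs only polynomially many evaluations of $f$.

In Step 1, sample $O(n^2\varepsilon^{-2}\log(2|\mathcal A_i|))$ contexts in proportion to their weights. Marginals lie in $[0,\mathrm W(a^{\rm opt})]$ and the weights sum to at most $n$. By Hoeffding's inequality and (1), the expected loss is then at most $\varepsilon\,\mathrm W(a^{\rm opt})$. In Step 3, draw a shared schedule and let each agent play its nominee from an independent uniformly random sweep.

## IV. Comparison with Other Distributed Algorithms

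The table gives time bounds on a connected undirected network of diameter $D$. The entries for [18] and [19] follow the rates reported in [1].

| Method | Guarantee | Time |
|---|---|---|
| Well-ordered greedy [1] | $1/2$ | $2n-2$ |
| Consensus continuous greedy [18] | $1-1/e-\varepsilon$ | $O(n^{5/2}/\varepsilon)$ |
| Distributed strategy selection [19] | $1-1/e-\varepsilon$ | $O(Dn^2/\varepsilon)$ |
| Repeated sweeps [6], [7] | $1-1/e-\varepsilon$ | $O(n/\varepsilon)$ |
| Algorithm 1, submodular | $1-1/e-\varepsilon$ | $\tilde O(n/\sqrt\varepsilon)$ |
| Algorithm 1, doubly submodular | $1-1/e-\varepsilon$ | $O(n/\sqrt\varepsilon)$ |

At accuracy $\varepsilon=1/n$, the worst-case time drops from $O(n^2)$ to $\tilde\Theta(n^{3/2})$. Each message has the same order of size as the last message of the greedy algorithm, although all links are now busy at once.

The closest result is due to Hajiaghayi, Mittal and Monemizadeh [7]. They show that $\Theta(1/\varepsilon)$ passes are necessary and sufficient for low-memory, polynomial-query streaming algorithms over matroids. A pass can be simulated by a spanning walk, which gives the $O(n/\varepsilon)$ entry. Their lower bound concerns a single reader of the stream and ranks exponential in the number of passes. It does not apply to agents who nominate in parallel.

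Other results concern different resources. Resource-aware greedy [17] avoids relaying, at the price of a guarantee that depends on the network and the objective. Low-adaptivity algorithms [20] use few rounds of queries, with a larger power of $1/\varepsilon$ and a dependence on the number of actions. The communication lower bounds of [16] and [21] concern one-way protocols and rounds with a coordinator, respectively. They do not address the rate of approach to $1-1/e$.

## V. Conclusion

For protocols with bounded disclosure and $1/n\le\varepsilon\le1/50$, the worst-case time to come within $\varepsilon$ of $1-1/e$ is $n/\sqrt\varepsilon$. This holds up to constants for coverage objectives and up to logarithmic factors for general submodular objectives. The tradeoff suggested in [1] is therefore unavoidable, but it is milder than repeated sweeps indicate.

We do not know whether the logarithmic factors are needed for general objectives, and we have not given an efficient way to compute the weights. Our bounds also do not match on networks whose diameter is much smaller than $n$. Finally, the lower bound uses action sets whose size is exponential in $1/\sqrt\varepsilon$.

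## Appendix

We use two standard facts about a submodular function. Its multilinear extension is concave along nonnegative directions [3], and its Lovász extension is convex [11].

We also use the following consequence of diminishing returns. If $\Psi+\psi$ and $\Psi-\psi$ are both monotone submodular, then $|\psi(z\mid C)|\le\Psi(z\mid C)$, and
$$|\psi(z\mid C)-\psi(z\mid C')|\le\Psi(z\mid C)+\Psi(z\mid C')-2\Psi(z\mid C\cup C').\tag{2}$$
To obtain (2), compare each of $C$ and $C'$ with $C\cup C'$.

### A. Reducing Proposition 1 to the bias of the order

If $F(O)=0$ there is nothing to prove, so scale $F(O)$ to $1$. Put
$$\delta_r=1-\mathbb EF(Y_r),\qquad\gamma_r=\delta_{r-1}-\delta_r,\qquad v_r=\gamma_r-w\delta_r.$$
We may assume that $\delta_k>1/e$. Then every $\delta_r$ lies in $(1/e,1]$.

A *system of shares* is a family of nonincreasing functions $\phi_j$ on sets of slots, one for each agent, such that
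$$\phi_j(Y)\le F(o_j\mid Y),\qquad\sigma(Y):=F(Y)+\sum_j\phi_j(Y)-1\ge0.$$
The shares are chosen in Appendices B and C. We call $\sigma$ the *slack*. Write $\sigma_r=\mathbb E\sigma(Y_r)$, $\bar\sigma=\sum_{r=1}^k\sigma_r$, and $\phi_B=\sum_{j\in B}\phi_j$.

**First-order bounds.** In sweep $r$, let $z_i$ be the slot of agent $i$. Let $C_i$ be the set of all kept slots before $z_i$. By (S1) and responsiveness,
$$\gamma_r=w\sum_i\mathbb EF(z_i\mid C_i)\ge w\sum_i\mathbb E\phi_i(C_i).\tag{3}$$
Since $C_i\subseteq Y_r$, the last sum is at least $\delta_r+\sigma_r$. Hence
$$v_r\ge w\sigma_r\ge0.\tag{4}$$

Let $\zeta_r=(1+w)^r\delta_r$. Then $\zeta_{r-1}-\zeta_r=(1+w)^{r-1}v_r$, so $\zeta_r$ is nonincreasing from $\zeta_0=1$. We also have
$$(1+w)^k(1+w/2)\ge(1+w)^{k+1/2}\ge e.\tag{5}$$
Thus $\delta_k>1/e$ implies $\zeta_k\ge1-w/2$, and consequently
$$\sum_rv_r\le w/2,\qquad\gamma_r\le2w,\qquad\bar\sigma\le1/2.\tag{6}$$

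**The trapezoid bound.** Define the *bias* of sweep $r$ by
$$\Xi_r=w\,\mathbb E\sum_i\Big[\sum_{j\text{ after }i}\phi_j(z_i\mid C_i)-\sum_{j\text{ before }i}\phi_j(z_i\mid C_i)\Big].$$
The quantity $2\phi_j(C_j)-\phi_j(Y_{r-1})-\phi_j(Y_r)$ is the change in $\phi_j$ during the sweep before $z_j$, minus its change from $z_j$ onward. The change at $z_j$ itself is nonpositive. Summing over $j$ therefore gives
$$2\sum_j\mathbb E\phi_j(C_j)\ge\delta_{r-1}+\sigma_{r-1}+\delta_r+\sigma_r+\Xi_r.$$
Together with (3) and $\gamma_r\ge w\delta_r$, this yields
$$v_r\ge\tfrac w2\,(w\delta_r+\sigma_r+\Xi_r).\tag{7}$$

**Combining the sweeps.** For an integer $1\le\lambda\le k$ and every integer $r$, set
$$\chi_r=\max\Big\{0,\min\Big\{1,\frac{r-3}\lambda,\frac{k-r}\lambda\Big\}\Big\},\qquad\theta_r=\chi_r(1+w)^{r-1}.$$
Then $\theta_r=0$ unless $4\le r\le k-1$. Moreover,
$$\theta_r\le e,\qquad|\theta_{r+1}-\theta_r|\le\frac{2e}\lambda,\qquad\sum_r|\theta_{r+1}-\theta_r|\le3e.\tag{8}$$
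For any integer time $s$, write $\theta(s)=\theta_r$, where $r=\lfloor s/(4P)\rfloor+1$.

Appendices B and C prove that
$$\sum_r\theta_r\Xi_r\ge-\bar\sigma-\Lambda w.\tag{9}$$
In case 1 we will have $\lambda=1$ and $\Lambda=O(1)$. In case 2 we will have $\lambda=O(h^2)$ and $\Lambda=O(h^4\log(2k))$. If the required $\lambda$ exceeds $k$, the proposition is trivial for large enough $c$.

Assume (9). Add $1-\chi_r$ times (4) to $\chi_r$ times (7), multiply by $(1+w)^{r-1}$, and sum over $r$. This gives
$$1-\zeta_k\ge\frac{w^2}2\sum_r\theta_r\delta_r+\frac w2\Big(\bar\sigma+\sum_r\theta_r\Xi_r\Big)\ge\frac{w^2(k-2\lambda-2)}{2(1+w)}\,\zeta_k-\frac{\Lambda w^2}2.$$
The second inequality uses $\theta_r\delta_r\ge\chi_r\zeta_k/(1+w)$ and $\sum_r\chi_r\ge k-2\lambda-2$. By (5),
$$e\delta_k\le\zeta_k(1+w/2)\le1+O\big((\lambda+\Lambda)w^2\big).$$
This is Proposition 1. It remains to prove (9).

### B. Proof of (9) for doubly submodular objectives

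Take $\phi_j(Y)=F(o_j\mid Y\cup\{o_m:m<j\})$. These functions are nonincreasing and supermodular. They are shares with $\sigma(Y)=F(Y\cup O)-1$, so $\sigma_0=0$.

Let $\psi_i=\sum_{j>i}\phi_j-\sum_{j<i}\phi_j$. Each of $F\pm\psi_i$ equals $F(\,\cdot\cup O)$ minus a nonnegative combination of the $\phi_j$. Both are therefore monotone submodular.

A slot $z=(i,t)$ lies on a rightward sweep starting at $s=t-i$, or on a leftward sweep starting at $s'=t-(n-1-i)$. Consider the slots with $\theta(s)>0$ or $\theta(s')>0$. For these, $s\in I_r$ and $s'\in I_{r'}$ with $3\le r,r'\le k$ and $|r-r'|\le1$.

By (S2), each of the two sweeps occurs with probability $1/(8P)$. Let $C$ and $C'$ be the kept slots before $z$, conditional on the respective sweeps. Then
$$\sum_r\theta_r\Xi_r=\frac w{8P}\sum_z\big[\theta(s)\,\mathbb E\psi_i(z\mid C)-\theta(s')\,\mathbb E\psi_i(z\mid C')\big].\tag{10}$$
Since $|\psi_i(z\mid C')|\le F(z\mid C')$, replacing $\theta(s')$ by $\theta(s)$ changes (10) by at most
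$$\sum_r\big(|\theta_{r+1}-\theta_r|+|\theta_r-\theta_{r-1}|\big)\gamma_r=O(w).$$

By (S3), we can couple $C$ and $C'$ so that they share $Y=Y_{\min(r,r')-2}$. Their union is a context of $z$. Responsiveness and supermodularity then give
$$F(z\mid C\cup C')\ge\phi_i(C\cup C')\ge\phi_i(C)+\phi_i(C')-\phi_i(Y).$$
Hence (2) implies $|\psi_i(z\mid C)-\psi_i(z\mid C')|\le Q+Q'$, where
$$Q=F(z\mid C)-2\phi_i(C)+\phi_i(Y_{r-3})\ge0$$
and $Q'$ is defined in the same way from $C'$ and $r'$.

Collect the terms $Q$ and $Q'$ that belong to sweep $r$. With the factor $w/(8P)$, their expectations total at most
$$\gamma_r-2w\delta_r+w(\delta_{r-3}+\sigma_{r-3})\le v_r+6w^2+w\sigma_{r-3}.$$
By (6), the sum over $r$ is $O(w)$. So (10) is at least $-O(w)$, which proves (9). ∎

### C. Proof of (9) for general submodular objectives

The shares of Appendix B are no longer supermodular. We first construct shares whose dependence on the context, on every block, is controlled by a single submodular function.

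**Lemma 2.** *There is a system of shares such that, with $\Psi=1+\sigma+5F$, both functions $\Psi\pm\phi_B/(2h)$ are monotone submodular for every block $B$ of level less than $h$.*

*Proof.* Give each block $B$ of level $0,\dots,h-1$ an independent variable $\eta_B$ with density $he^{-2h|x|}$. Let $R_j=\exp\big(\sum_{B\ni j}\eta_B\big)$ and $R^*=\max_jR_j$. The $R_j$ are almost surely distinct and have a common mean $\kappa\ge1$. Since $\mathbb ER_j^h=(4/3)^h$,
$$\mathbb ER^*\le\big(n(4/3)^h\big)^{1/h}=8/3.$$

Define
$$\phi_j(Y)=\kappa^{-1}\,\mathbb E\big[R_j\,F(o_j\mid Y\cup\{o_m:R_m>R_j\})\big].$$
This is nonincreasing and at most $F(o_j\mid Y)$. Let
$$L_Y(R)=\int_0^\infty F(\{o_j:R_j>u\}\mid Y)\,du$$
be the Lovász extension of $F(\,\cdot\mid Y)$ on $O$. Its partial derivative in $R_j$ is the marginal in the definition of $\phi_j$. By homogeneity and Jensen's inequality,
$$\Phi(Y):=\sum_j\phi_j(Y)=\kappa^{-1}\mathbb EL_Y(R)\ge F(O\mid Y)\ge1-F(Y).$$
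So the $\phi_j$ are shares, and $\Psi=\Phi+6F$.

As a function of $\eta_B$, $L_Y(R)$ is locally Lipschitz and grows at most like $e^{|\eta_B|}$. Integration by parts gives
$$\kappa\,\phi_B(Y)=\mathbb E\frac{\partial L_Y(R)}{\partial\eta_B}=2h\,\mathbb E\big[\operatorname{sgn}(\eta_B)L_Y(R)\big].$$
Therefore
$$\Phi(Y)\pm\frac{\phi_B(Y)}{2h}=\kappa^{-1}\mathbb E\big[(1\pm\operatorname{sgn}\eta_B)L_Y(R)\big].$$
For each $R$, the function
$$Y\mapsto L_Y(R)+R^*F(Y)=\int_0^{R^*}F(Y\cup\{o_j:R_j>u\})\,du$$
is monotone submodular. The factors $1\pm\operatorname{sgn}\eta_B$ are nonnegative, and $\kappa^{-1}\mathbb E[(1\pm\operatorname{sgn}\eta_B)R^*]\le16/3<6$. Adding $6F$ thus makes $\Phi\pm\phi_B/(2h)$ monotone submodular. ∎

The next lemma shows that the guaranteed gains of two chains nearly add, even if neither chain can see the other. For a set of slots $X$, let $X_p$ keep each element independently with probability $p$. Different chains are sampled independently, including at shared slots.

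**Lemma 3.** *Let $(Y,X,X')$ be random sets of slots with $\delta=1-\mathbb EF(Y)\in[0,1]$. Suppose $X$ and $X'$ are chains that come after every slot of $Y$. Suppose they contain exactly $m$ and $m'$ slots of each agent, for fixed $m,m'\le3$. Then, for $0<p\le1$,*
$$\mathbb EF(X_p\mid Y)\ge mp\delta-9p^2,\tag{11}$$
$$\mathbb EF(X_p\cup X'_p\mid Y)\ge(m+m')p\delta-14p^2\log_2(2/p).\tag{12}$$

*Proof.* Let $g=\mathbb EF(X_p\mid Y)$, and add the slots of $X$ in order. By responsiveness and submodularity, a slot of agent $i$ has marginal at least $F(o_i\mid Y\cup X_p)$ when its turn comes. That marginal is independent of whether the slot is kept. Hence $g\ge mp(\delta-g)$, which gives $g\ge mp\delta/(1+mp)$ and then (11).

Now let
$$\Delta(p,p')=(mp+m'p')\delta-\mathbb EF(X_p\cup X'_{p'}\mid Y).$$
This function is convex in each variable separately. By (11), both $\Delta(p,0)$ and $\Delta(0,p)$ are at most $9p^2$. For $p\le1/2$, applying convexity in one variable and then the other gives
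$$\Delta(p,p)\le\tfrac12\Delta(p,0)+\tfrac14\Delta(0,2p)+\tfrac14\Delta(2p,2p).$$
Thus
$$\frac{\Delta(p,p)}{p^2}\le13.5+\frac{\Delta(2p,2p)}{(2p)^2}.$$
For $p>1/2$ we have $\Delta(p,p)/p^2\le6/p\le12$. At most $\log_2(1/p)$ doublings reach this range, which proves (12). ∎

We now prove (9), using the shares of Lemma 2.

**Step 1: pair early turns with late turns.** Let $B_\ell(i)$ be the half of $i$'s level-$\ell$ block that does not contain $i$. These sets partition the other agents. All of $B_\ell(i)$ comes after $i$ if $i$ is early at level $\ell$, and before $i$ otherwise.

For $s\in I_r$, let $\mathbb E_s$ denote expectation given $S_r=s$. In sweep $r$, put
$$\alpha_\ell(s)=w\,\mathbb E_s\sum_{i\text{ early at level }\ell}\phi_{B_\ell(i)}(z_i\mid C_i).$$
Define $\beta_\ell(s)$ in the same way with "late". By (S2),
$$\sum_r\theta_r\Xi_r=\frac1{4P}\sum_{\ell,s}\theta(s)\big[\alpha_\ell(s)-\beta_\ell(s-\tau_\ell)\big]+\frac1{4P}\sum_{\ell,s}\big[\theta(s+\tau_\ell)-\theta(s)\big]\beta_\ell(s).\tag{13}$$

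The shares are nonincreasing, so the average of $\sum_\ell|\beta_\ell(s)|$ over $I_r$ is at most
$$\mathbb E[\Phi(Y_{r-1})-\Phi(Y_r)]\le2w+\sigma_{r-1}.$$
Since $\tau_\ell\le P$, only $3\le r\le k-1$ contribute to the second term of (13). By (8), that term has absolute value $O(w+\bar\sigma/\lambda)$.

**Step 2: couple two schedules.** Fix $\ell$ and $s\in I_r$ with $4\le r\le k-1$. Then $s'=s-\tau_\ell$ lies in $I_{r'}$ for some $r'\in\{r-1,r\}$. Draw one schedule given $S_r=s$ and another given $S_{r'}=s'$, coupled in two ways.

- They share the first $r-3$ sweeps and the kept set $Y=Y_{r-3}$. This is possible by (S3).
- Sweep $r'$ of the second schedule uses the coins of sweep $r$ of the first, with every level-$\ell$ coin reversed.

Let $X$ consist of sweeps $r-2,\dots,r$ of the first schedule. Let $X'$ consist of sweeps $r-2,\dots,r'$ of the second, and let $m'\in\{2,3\}$ be their number.

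An agent that is early at level $\ell$ in the last sweep of $X$ is late in the last sweep of $X'$. That sweep starts $\tau_\ell$ steps sooner, so the agent occupies *the same slot* in both.

Define
$$J=\mathbb E\big[\Psi(X_w\mid Y)+\Psi(X'_w\mid Y)-\Psi(X_w\cup X'_w\mid Y)\big].$$
List the slots of $X$ and $X'$ together in time order, listing shared slots twice. For an entry $z$, let $C$ be $Y$ together with the earlier kept entries of its own chain. Let $\hat C$ be $Y$ together with all earlier kept entries. Telescoping gives
$$J=w\,\mathbb E\sum_z\big[\Psi(z\mid C)-\Psi(z\mid\hat C)\big],$$
and every term is nonnegative.

At a shared slot, each of the two sets $\hat C$ contains both sets $C$. By (2) and Lemma 2, the two marginals of $\phi_{B_\ell(i)}$ at that slot differ by at most $2h$ times the sum of its two terms. Therefore
$$|\alpha_\ell(s)-\beta_\ell(s')|\le2hJ.\tag{14}$$

**Step 3: bound $J$.** For $j\in\{r-1,r\}$ and $u\in I_j$, put
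$$\tilde\sigma(u)=\mathbb E_u\sigma(Y_j),\qquad\xi_r(u)=\mathbb E_uF(Y_j\mid Y_{r-3})-(j-r+3)w\delta_{r-3}+9w^2.$$
By (S3) and (11), $\xi_r(u)\ge0$. The average of $\xi_r$ over either $I_{r-1}$ or $I_r$ is at most
$$v_{r-2}+v_{r-1}+v_r+9w^2.\tag{15}$$

The function $p\mapsto\mathbb E\Psi(X_p\cup X'_p\mid Y)$ is concave and vanishes at $0$. We compare $p=w$ with $p=\lambda w\le1$, and then use $\sigma\ge0$ and (12):
$$\begin{aligned}\mathbb E\Psi(X_w\cup X'_w\mid Y)&\ge\lambda^{-1}\,\mathbb E\Psi(X_{\lambda w}\cup X'_{\lambda w}\mid Y)\\&\ge5(3+m')w\delta_{r-3}-\sigma_{r-3}/\lambda-70\lambda w^2\log_2(2k).\end{aligned}$$
Expanding the other two terms of $J$ with $\Psi=1+\sigma+5F$ gives
$$J\le\big[\tilde\sigma(s)+\tilde\sigma(s')-2\sigma_{r-3}\big]+\frac{\sigma_{r-3}}\lambda+5\xi_r(s)+5\xi_r(s')+70\lambda w^2\log_2(2k).\tag{16}$$

**Step 4: sum over time and levels.** Multiply (16) by $\theta(s)/(4P)$ and sum over $s$. Since $\tilde\sigma\ge0$, the bracket contributes at most
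$$\sum_{r=1}^k\big(\theta_r+\max\{\theta_r,\theta_{r+1}\}-2\theta_{r+3}\big)\sigma_r=O(\bar\sigma/\lambda),$$
where we used (8). The $\xi$ terms contribute $O(w)$, by their nonnegativity, (15) and (6). The total for one level is thus $O(\bar\sigma/\lambda+\lambda w\log(2k))$.

There are $h$ levels. By (13) and (14), for an absolute constant $c_0$,
$$\sum_r\theta_r\Xi_r\ge-c_0h^2\big(\bar\sigma/\lambda+\lambda w\log(2k)\big).$$
Choosing $\lambda=\lceil c_0h^2\rceil$ proves (9) and completes the proof of Proposition 1. ∎

### D. Proof of Theorem 2

Take a shortest path of length $D$, and let $q=\lfloor D/3\rfloor+1$. Call its first $q$ agents the *even side* and its last $q$ agents the *odd side*. Number the agents of each side $1,\dots,q$. The sides are at distance $d=D-2(q-1)\ge D/3$. All other agents can only opt out.

Consider a protocol with time $T$ and disclosure bound $M$. Let $K=\lfloor T/d\rfloor+1$, and let $N$ be a large integer.

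**The instance.** An action of an agent on either side is a vector with entries in $\{1,\dots,N\}$. It has one coordinate for each $m\in\{0,\dots,K\}$ of that side's parity, and one extra coordinate $*$. Coordinate $0$ takes only one value. By monotonicity, and after increasing $M$ by one, we may assume that these agents never opt out.

Each such agent $i$ has an independent, uniformly random secret action $o_i$. A coordinate of one of its actions is *correct* if it agrees with $o_i$.

The objective has components $j=1,\dots,K$. Each agent on either side has exactly one coordinate $m\in\{j-1,j\}$. Its action is *$j$-aligned* if that coordinate is correct. Component $j$ is a finite probability space carrying the following independent objects:

- a uniformly random target, consisting of a side and a number in $\{1,\dots,q\}$;
- an event $H_{i,x}$ of probability $1/2$, for each agent $i$ and value $x$;
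- an event $G_a$ of probability $1/q$, for each action $a$.

In this component, an action $a$ of agent $i$ covers the intersection of two events.

- The first is "the target is on $i$'s side" if $a$ is $j$-aligned. Otherwise it is $H_{i,x}$, where $x$ is coordinate $m$ of $a$.
- The second is "the target has $i$'s number" if $a=o_i$. Otherwise it is $G_a$.

Let $f$ be the covered probability, averaged over the $K$ components. This is a weighted coverage function. The secret actions together cover everything, so the optimum is $1$.

**Coordinates are learned slowly.** Say that coordinate $m$ is *locked* at time $t$ if $t<md$. Coordinate $*$ is always locked. A disclosure is *premature* if the action is correct in a coordinate that is locked at that time. Let $f_t$ be defined like $f$, but with every coordinate locked at time $t$ treated as incorrect.

We claim that if no disclosure before time $t$ is premature, then $f=f_t$ on the actions held by any agent $i$ at time $t$. Every received action is incorrect in all coordinates locked at time $t$, so only the actions of $i$ need attention. Fix a component, and let $m$ be $i$'s coordinate in it.

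No received action of another agent is a secret action. Among the held actions, the target's number is therefore used only by $o_i$. Replacing that event by $G_{o_i}$ leaves the joint law unchanged.

Suppose also that $m$ is locked. Then no action received from another agent on $i$'s side is aligned. An action from the opposite side was disclosed by time $t-d<(m-1)d$. Its coordinate in this component is $m-1$ or $m+1$, which was then locked, so it is not aligned either. (If $m=1$, no such action has arrived.)

The target's side is thus used only by $i$'s own aligned actions. Replacing that event by the corresponding $H_{i,x}$ again leaves the joint law unchanged. This proves the claim.

Fix the randomness of the protocol. Simulate it with $f_t$ answering the evaluations at time $t$, and halt if an agent would exceed $M$ disclosures. In this simulation, the disclosures at time $t$ are independent of the secret coordinates locked at time $t$. Some disclosure is therefore premature with probability at most $nM(K+1)/N$. If none is, the claim shows by induction that the real and simulated runs coincide.

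**The value without premature disclosures.** Let $x_m$ be the fraction of agents, on the side that owns coordinate $m$, whose played action is correct in that coordinate. Then $x_0=1$. Since $Kd>T$, we have $x_K=0$. No secret action is played.

Fix component $j$ and condition on the target. The played actions then cover independently, with probabilities $p_i\in\{0,1/(2q),1/q\}$. Their sum is
$$Z=1\pm\tfrac12(x_{j-1}-x_j),$$
with the sign determined by the target's side. Using $(1-p)e^p\ge1-p^2$,
$$\prod_i(1-p_i)\ge e^{-Z}(1-Z/q)\ge e^{-Z}-\frac1{eq}.$$
The average of $e^{-Z}$ over the two sides is at least $e^{-1}\big(1+(x_{j-1}-x_j)^2/8\big)$. By the Cauchy–Schwarz inequality, $\sum_j(x_{j-1}-x_j)^2\ge1/K$. Averaging over the components gives
$$\mathbb E\,\mathrm W(a)\le1-\frac1e-\frac1{8eK^2}+\frac1{eq}+\frac{nM(K+1)}N.$$

**Conclusion.** Suppose the protocol guarantees $1-1/e-\varepsilon$, and let $N\to\infty$. Since $1/q\le3/(D+1)\le3\varepsilon$, we obtain $1/(8K^2)\le(e+3)\varepsilon$. Hence $K\ge1/(7\sqrt\varepsilon)$.

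For $\varepsilon\le1/50$ this forces $K\ge2$. Therefore
$$T\ge d(K-1)\ge\frac{dK}2\ge\frac D{42\sqrt\varepsilon}.\qquad∎$$
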